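# Algorithmic Regularization in Learning Deep Tensor Networks: Gradient Descent Finds a Global Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Hu and Lee showed that gradient descent keeps the layers of a homogeneous model balanced, and deduced global convergence for unregularized two-layer matrix factorization. We prove global convergence for tensor trains (matrix product states) of any depth, for all tree tensor networks in which every node receives an input, and for Tucker decompositions of any order. The results hold for almost every representable target, with a constant step size, no regularizer and no extra width. For a train of depth $N$ and minimal width, gradient descent from Gaussian weights of small scale $\sigma$ reaches loss $\epsilon$ in $O(\sigma^{2-N}+\log\frac1\epsilon)$ iterations with high probability.

The main step is to show that every stationary point with nonzero output computes a sub-network of the teacher, after a change of basis on the edges. For trains, a dimension count then shows that each such point is a global minimum or a strict saddle. This fails for some exceptional targets, which have spurious local minima. The remaining saddles are degenerate, and we show that gradient descent avoids them as well.

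## 1 Introduction

A deep model need not read all of its input in the first layer. A *tensor train* computes
$$(x_1,\dots,x_N)\mapsto W_1(x_1)W_2(x_2)\cdots W_N(x_N),$$
where $W_h(x_h)$ is a $k_{h-1}\times k_h$ matrix depending linearly on $x_h\in\mathbb R^{d_h}$, and $k_0=k_N=1$. This is a recurrent network with multiplicative interactions, known in physics as a matrix product state. It is homogeneous in each layer, and, in contrast to a deep linear network, it gains expressive power from depth (Khrulkov et al., 2018).

Let $F(w)$ be the coefficient tensor of this function, where $w$ collects the weights. For independent isotropic inputs and a teacher with tensor $T$, the population square loss is
$$f(w)=\tfrac12\|F(w)-T\|^2. \tag{1}$$
We study gradient descent (GD), $w_{t+1}=w_t-\eta\nabla f(w_t)$.

For $N=2$, problem (1) is asymmetric matrix factorization. The analysis of Du, Hu and Lee (2018) has two halves. GD approximately conserves the imbalance between the factors, so the iterates stay bounded. The suboptimal stationary points are strict saddles, so GD avoids them.

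For $N\ge3$ the second half appears to break down. The origin is a saddle of order $N$, and other rank-deficient points can be equally degenerate. Spurious local minima already occur for a $2\times2\times2$ target (Section 3.1). Existing guarantees therefore start near the solution or change the objective and the algorithm. We ask:

**Does plain GD, with no regularizer and no extra width, still find a global minimum when the model is deep?**

We show that it does, for almost every target. Our key finding is that stationary points are sub-networks of the teacher. This lets us parametrize all pairs of a target and a stationary point at once, and count the pairs for which the saddle is not strict. For trains, the bad targets form a set of lower dimension. For every other target, the only suboptimal second-order stationary points are those with output zero.

We then treat the degenerate saddles. Near the origin the dynamics preserves volume to leading order, which forces almost every small initialization to escape. Tucker decomposition has further non-strict saddles, even for generic targets. The conserved imbalance confines GD to a region where these attract only a null set.

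### 1.1 Related Work

For matrices, the description of the stationary points goes back to Baldi and Hornik (1989). Ye and Du (2021) strengthened the theorem of Du et al. (2018) to constant step sizes and polynomial time. Nguegnang et al. (2021) and Josz (2023) proved that GD converges to a stationary point on deep linear networks. Section 2 follows the same pattern, and its conservation law is that of Du et al. Related laws for hierarchical tensor factorization appear in Razin et al. (2022).

Trains and their hierarchical relatives can be computed by successive singular value decompositions (Oseledets, 2011; Hackbusch and Kühn, 2009). As with matrices, the question here is how local search behaves. Guarantees for iterative methods are typically local or use a spectral initialization (Rohwedder and Uschmajew, 2013; Tong et al., 2022; Qin et al., 2024).

The closest results concern the landscape. Frandsen and Ge (2022) showed that third-order Tucker decomposition with a balancing regularizer has no spurious local minima. They designed a local search with special steps for its high-order saddles. Furman et al. (2026) showed that, for tree tensor networks with realizable targets, local minima of minimum norm are global. They also identified degenerate saddles as a source of worst-case hardness. Neither result gives convergence of GD.

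We use several familiar tools. Passing to the closure of a symmetry orbit comes from invariant theory (Kempf and Ness, 1979), and was applied to tensor networks by Acuaviva et al. (2023). Our dimension count is modeled on the Euclidean distance correspondence of Draisma et al. (2016). There the target is generic in the ambient space, whereas ours lies on the model. Avoidance of strict saddles is due to Lee et al. (2016), and convergence through the Łojasiewicz inequality to Absil et al. (2005).

### 1.2 Paper Organization

Section 2 defines the models and shows that GD keeps them balanced. Section 3 states and proves our main structural theorem. Section 4 gives the convergence theorems, and Section 5 lists open problems. The remaining proofs are in the appendix.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $X^+=(X^\top X)^{-1}X^\top$ for an injective matrix $X$. A stationary point is *second-order stationary* if its Hessian is positive semidefinite, and a *strict saddle* otherwise.

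We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998). In particular, if all nonempty fibers of a semialgebraic map have dimension at least $m$, then the dimension of its image is at most that of its domain minus $m$. A semialgebraic set of less than full dimension is Lebesgue null.

## 2 The Auto-Balancing Property in Tree Tensor Networks

Fix a tree with $N\ge2$ nodes. Each node $u$ has an input dimension $d_u\ge1$, and is called *hidden* if $d_u=1$. Each edge $e$ has a width $k_e\ge1$. A network $w=(W_u)_u\in\Theta_k$ assigns to each node a tensor
$$W_u\in\mathbb R^{d_u}\otimes\bigotimes_{e\ni u}\mathbb R^{k_e}.$$
Summing over all edge indices gives the output $F(w)\in\bigotimes_u\mathbb R^{d_u}$. A path with no hidden nodes is a tensor train. A star with a hidden center is a Tucker decomposition.

For an edge $e=\{u,v\}$, let $W_{u,e}$ be the unfolding of $W_u$ with columns indexed by $e$. Let $X_{u,e}$ be the matrix with $k_e$ columns obtained by contracting everything on $u$'s side of $e$. Set
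$$Y_{u,e}=I_{d_u}\otimes\!\!\bigotimes_{e'=\{u,u'\}\ne e}\!\!X_{u',e'},\qquad Y_u=I_{d_u}\otimes\!\!\bigotimes_{e'=\{u,u'\}}\!\!X_{u',e'}.$$
Writing $F_{(e)}$ for the unfolding of $F$ across $e$, we have
$$X_{u,e}=Y_{u,e}W_{u,e},\qquad F_{(e)}=X_{u,e}X_{v,e}^\top,\qquad F=Y_uW_u. \tag{2}$$

A network is *minimal* if every $W_{u,e}$ is injective. By induction in (2), this holds exactly when every $X_{u,e}$ is injective, that is, when $\operatorname{rank}F_{(e)}=k_e$ for all $e$.

Orient each edge as $e=(u,v)$. The *gauge group* $\prod_e GL(k_e)$ acts linearly by $W_{u,e}\mapsto W_{u,e}g_e$ and $W_{v,e}\mapsto W_{v,e}g_e^{-\top}$, and preserves $F$. The *imbalance* of the edge is
$$\Delta_e(w)=W_{u,e}^\top W_{u,e}-W_{v,e}^\top W_{v,e}.$$

**Theorem 2.1 (Balancedness and convergence).** *For every target $T$ and radius $\varrho>0$ there are a closed ball $\mathcal K$ and constants $\eta_0,\Lambda>0$ with $\eta_0\|\nabla^2f\|_2\le\frac12$ on $\mathcal K$, such that for $\eta\le\eta_0$ and $\|w_0\|\le\varrho$:*

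1. *Balancedness: $\|\Delta_e(w_t)-\Delta_e(w_0)\|\le2\eta f(w_0)$ for all $e$ and $t$.*
2. *Descent: $w_t\in\mathcal K$ and $f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2$.*
3. *Finite length: $\sum_t\|w_{t+1}-w_t\|\le\Lambda$, so $w_t$ converges to a stationary point.*

The proof is in Appendix A. It remains to identify the limit.

## 3 The Stationary Points of Tree Tensor Networks

### 3.1 The Strict Saddle Property

From now on $T=F(w^*)$ for a minimal teacher $w^*\in\Theta_r$, and the student has widths $k_e\ge r_e$. Every nonzero tensor that the student can represent has this form (Lemma 3.1). Minimality implies
$$r_e\le d_u\prod_{e'\ni u,\ e'\ne e}r_{e'}\qquad\text{for all }u\in e. \tag{3}$$
A statement holds for *almost every target* if it holds for all minimal $w^*$ outside a semialgebraic subset of $\Theta_r$ of lower dimension. Under (3), a Gaussian teacher qualifies with probability one.

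Call a nonzero tensor $F$ *thin* if there is a hidden node at which at most two edges have $\operatorname{rank}F_{(e)}\ge2$.

**Theorem 3.1 (Strict saddles for almost every target).** *For every tree and almost every target, each second-order stationary point $w$ of (1) has $F(w)=T$, or $F(w)=0$, or $F(w)$ thin. In particular, if there are no hidden nodes, then every stationary point with nonzero output is a global minimum or a strict saddle.*

The theorem assumes nothing about the norm, balancedness or rank of $w$.

The exceptional targets cannot be removed. Take a train with $N=3$ and all dimensions $2$, so that $F[i,j,l]=a_i^\top M_jc_l$. Let $T=e_1^{\otimes3}+\frac12e_2^{\otimes3}$, and consider the point
$$a_1=c_1=e_1,\qquad a_2=c_2=0,\qquad M_1=e_1e_1^\top,\qquad M_2=e_1e_2^\top+e_2e_1^\top.$$
Near it, $F[2,\cdot,1]=(I+o(1))a_2$ and $F[1,\cdot,2]=(I+o(1))c_2$, while $|F[2,2,2]|\le(1+o(1))\|a_2\|\|c_2\|$. Hence
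$$f-\tfrac18=\tfrac12\|F-e_1^{\otimes3}\|^2-\tfrac12F[2,2,2]\ge0$$
in a neighborhood. The point is a local minimum with loss $\frac18$.

### 3.2 Proof of Theorem 3.1

We first discard the unused part of the student.

**Lemma 3.1.** *Let $F(w)\neq0$ and $s_e=\operatorname{rank}F(w)_{(e)}$. The closure of the gauge orbit of $w$ contains a minimal network $a\in\Theta_s$, padded with zeros. If $w$ is second-order stationary, so is this padded network.*

*Proof.* Suppose some $W_{u,e}$ is not injective, where $e=\{u,v\}$. After a gauge transformation its last column is zero. Rescaling that index leaves $W_u$ fixed and sends the last column of $W_{v,e}$ to zero. The limit is a padded network in which $k_e$ has dropped by one. Repeating this gives a minimal network with the same output, and its widths must be $s$.

The set of second-order stationary points is closed. It is also gauge invariant, because the action is linear and preserves $f$. ∎

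Given $s\le r$, call the first $s_e$ indices of an edge *leading* and the other $r_e-s_e$ *trailing*. The *leading sub-network* of $b=(B_u)_u\in\Theta_r$ keeps only leading indices. Let $B'_{u,e}$ be the block of $B_{u,e}$ that is trailing on $e$ and leading on all other edges at $u$. It has $r_e-s_e$ columns, and its number of rows is
$$m_{u,e}=d_u\prod_{e'\ni u,\ e'\ne e}s_{e'}.$$

**Lemma 3.2 (Stationary points are sub-networks of the teacher).** *Let $a=(A_u)_u\in\Theta_s$ be minimal and stationary, and compute the matrices $X,Y$ from $a$. Then $s\le r$, and $a$ is the leading sub-network of some gauge transform $b$ of $w^*$. Moreover, for every edge $e=\{u,v\}$,*
$$X_{u,e}^\top Y_{u,e}B'_{u,e}=0, \tag{4}$$
$$Y_{u,e}^+\,(T-F(a))_{(e)}\,(Y_{v,e}^+)^\top=B'_{u,e}(B'_{v,e})^\top. \tag{5}$$

*Proof.* Define the overlaps $O_{u,e}=X_{u,e}^+X_{u,e}(w^*)\in\mathbb R^{s_e\times r_e}$. By (2), stationarity in $A_u$ is a normal equation, and it gives
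$$A_u=Y_u^+T=\Big(I\otimes\bigotimes_{e=\{u,v\}}O_{v,e}\Big)W_u^*. \tag{6}$$
The variation $A_{u,e}\mapsto A_{u,e}(I+tM)$ changes $F_{(e)}$ by $tX_{u,e}MX_{v,e}^\top$. Stationarity therefore also gives $X_{u,e}^\top(T-F(a))_{(e)}X_{v,e}=0$, which says
$$O_{u,e}O_{v,e}^\top=I_{s_e}. \tag{7}$$

Thus $s_e\le r_e$. Let $g_e=[\,O_{v,e}^\top\ \ K\,]$, where the columns of $K$ form a basis of $\ker O_{u,e}$. By (7), $g_e$ is invertible and
$$O_{u,e}g_e=O_{v,e}g_e^{-\top}=[\,I\ \ 0\,].$$
A gauge transformation on one edge does not change the overlaps on other edges. Applying all the $g_e$ to $w^*$ thus gives a teacher $b$ whose overlaps all equal $[\,I\ \ 0\,]$. Equation (6) now says that $a$ is its leading sub-network.

For the same reason, $Y_{u,e}^+Y_{u,e}(b)$ selects the leading indices on the other edges at $u$. Hence
$$Y_{u,e}^+X_{u,e}(b)=[\,A_{u,e}\ \ B'_{u,e}\,],$$
and (5) follows from (2). Finally, multiply this identity by $X_{u,e}^\top Y_{u,e}$. The range of $X_{u,e}$ lies in that of $Y_{u,e}$, so the left side becomes $X_{u,e}^\top X_{u,e}(b)=X_{u,e}^\top X_{u,e}[\,I\ \ 0\,]$. The trailing columns give (4). ∎

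Let $\mathcal I_s\subset\Theta_r$ be the set of networks whose leading sub-network $a$ is minimal and which satisfy (4) at both ends of every edge. For fixed $a$, condition (4) consists of $s_e(r_e-s_e)$ independent linear equations on $B'_{u,e}$, and these blocks are disjoint. The fiber of $\mathcal I_s$ over $a$ is therefore a linear space in the non-leading entries. When $\mathcal I_s$ is nonempty,
$$\dim\mathcal I_s=\dim\Theta_r-2\sum_es_e(r_e-s_e). \tag{8}$$

Let $\mathcal G=\prod_eGL(r_e)$, and let $\mathcal G_s$ be the subgroup that is block diagonal for the leading and trailing indices. An element of $\mathcal G_s$ multiplies $X_{u,e}$ and $Y_{u,e}B'_{u,e}$ on the right by invertible matrices. So it preserves $\mathcal I_s$.

**Lemma 3.3 (Genericity).** *Let $\mathcal B\subset\mathcal I_s$ be semialgebraic and $\mathcal G_s$-invariant. Suppose that in each fiber it lies in the zero set of a nonzero polynomial. Then, for almost every target, no gauge transform of $w^*$ lies in $\mathcal B$.*

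*Proof.* We have $\dim\mathcal B<\dim\mathcal I_s$. By invariance, every nonempty fiber of the action map $\mathcal G\times\mathcal B\to\Theta_r$ contains a copy of $\mathcal G_s$. The image therefore has dimension at most
$$\dim\mathcal B+\dim\mathcal G-\dim\mathcal G_s=\dim\mathcal B+2\sum_es_e(r_e-s_e).$$
By (8), this is less than $\dim\Theta_r$. ∎

*Proof of Theorem 3.1.* Call $e=\{u,v\}$ *expandable* for $s$ if
$$s_e<\min\{r_e,\ m_{u,e},\ m_{v,e}\}.$$
For such an edge, (4) lets the columns of $B'_{u,e}$ and $B'_{v,e}$ range independently over nonzero subspaces. So $B'_{u,e}(B'_{v,e})^\top$ is a nonzero polynomial map on each fiber of $\mathcal I_s$. Its zero set is $\mathcal G_s$-invariant, because $Y_{u,e}B'_{u,e}(Y_{v,e}B'_{v,e})^\top$ is invariant. We exclude these zero sets by Lemma 3.3, for the finitely many pairs $(s,e)$.

Let $w$ be second-order stationary with $F(w)\notin\{0,T\}$. Take $a$ from Lemma 3.1 and $b$ from Lemma 3.2. Then $s\ne r$, since $s=r$ would give $a=b$.

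*No edge is expandable.* If $e$ were, then $s_e<k_e$, so the padded network would have a spare index on $e$. Put the vectors $t(Y_{u,e}^\top Y_{u,e})^{-1}p$ and $t(Y_{v,e}^\top Y_{v,e})^{-1}q$ in the corresponding columns at $u$ and $v$. This changes $F_{(e)}$ by $t^2(Y_{u,e}^+)^\top pq^\top Y_{v,e}^+$. By (5), the loss changes by
$$-t^2\,p^\top B'_{u,e}(B'_{v,e})^\top q+O(t^4).$$
The matrix in this expression is nonzero. Suitable $p,q$ give negative curvature, contradicting Lemma 3.1.

*The output is thin.* Among the edges with $s_e<r_e$, choose one with the smallest $s_e$. It is not expandable, so $m_{u,e}\le s_e$ at one of its ends $u$. By (3), some other edge $e'$ at $u$ has $s_{e'}<r_{e'}$. Our choice of $e$ gives $s_{e'}\ge s_e\ge m_{u,e}$. Hence $d_u=1$, and every edge at $u$ other than $e$ and $e'$ has rank one. ∎

## 4 Gradient Descent Converges to Global Minimum for Tensor Factorization

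Theorems 2.1 and 3.1, with the avoidance of strict saddles, have the following consequence at every initialization scale.

**Corollary 4.1.** *For every tree, almost every target, every $\varrho>0$ and every $\eta\le\eta_0(\varrho)$, GD from almost every $w_0$ with $\|w_0\|\le\varrho$ converges to a network whose output is $T$, zero or thin. If there are no hidden nodes and $f(w_0)<f(0)$, the output is $T$.*

The next two theorems remove the remaining alternatives.

### 4.1 The Tensor Train Case

**Theorem 4.1 (Global convergence from small random initialization).** *Consider a tensor train, or any tree without hidden nodes, with $N\ge3$. For almost every target there is $\eta_0>0$ such that, for every $\eta\le\eta_0$ and $\delta\in(0,1)$, there are $\sigma_0,C>0$ with the following property. Draw all weights independently from $\mathcal N(0,\sigma^2)$, with $\sigma\le\sigma_0$. Then, with probability at least $1-\delta$, GD converges to a point $\bar w$ with $F(\bar w)=T$. If $k=r$, then on the same event, for every $\epsilon\in(0,1)$,*
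$$f(w_t)\le\epsilon\qquad\text{for all }t\ge C\Big(\sigma^{2-N}+\log\frac1\epsilon\Big).$$

The dependence on $\sigma$ is optimal. Indeed $\|\nabla f(w)\|=O(\|w\|^{N-1})$ near zero, so the weights need $\Omega(\sigma^{2-N})$ steps just to double in norm. The constants depend on the target, the architecture, $\eta$ and $\delta$.

**Proof sketch of Theorem 4.1.** Near the origin, GD follows the ascent flow of $h(w)=\langle T,F(w)\rangle$. Since $h$ is linear in each node tensor, its Laplacian vanishes and the flow preserves volume. While $h$ is negative, the flow also decreases the norm. These two facts are compatible only on a null set.

**Lemma 4.1.** *For almost every initial point, the solution of $\dot x=\nabla h(x)$ reaches the set $\{h>0\}$.*

Once this happens, the loss is below $f(0)$ and the zero tensor is out of reach. By Theorem 3.1, all remaining saddles are strict. The length bound in Theorem 2.1 limits the number of visits to their neighborhoods, and a volume estimate limits the duration of the visits. The last phase is linear by the next lemma.

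**Lemma 4.2.** *For any tree with $k=r$, every global minimum has a neighborhood on which $f\le C\|\nabla f\|^2$.*

The full proof is in Appendix B.

### 4.2 The Tucker Case

A Tucker network computes $F=(U_1\otimes\cdots\otimes U_q)G$, with factors $U_i\in\mathbb R^{d_i\times k_i}$ and a hidden core $G$. Here thin saddles do occur. For $q\ge3$, an example is a best rank-one approximation of $T$ whose unused factor columns are orthogonal to the mode subspaces of $T$.

We handle these saddles through the sign of the imbalance. Choose a root, which for Tucker is the core, and orient each edge from child to parent.

**Theorem 4.2 (Almost sure global convergence at any scale).** *Consider a Tucker network of any order, or a tree without hidden nodes. For almost every target and all $\varrho,\lambda>0$, there is $\eta_0>0$ such that the following holds for every $\eta\le\eta_0$. For almost every $w_0$ with*
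$$\|w_0\|\le\varrho\qquad\text{and}\qquad\Delta_e(w_0)\succeq\lambda I\ \text{ for all }e,$$
*GD converges to a global minimum. If $k=r$, the convergence is linear.*

For Tucker, positive definite imbalance holds whenever the factors are injective and the core is small enough.

It also holds for independent $\mathcal N(0,\sigma^2)$ weights, at any scale $\sigma$, provided $d_i\ge36\max\{k_i,\prod_{j\ne i}k_j\}$. The failure probability is at most $2\sum_ie^{-d_i/50}$. To see this, recall that an $m\times n$ standard Gaussian matrix satisfies each of $s_{\min}\ge\sqrt m-\sqrt n-\tau$ and $s_{\max}\le\sqrt m+\sqrt n+\tau$ with probability at least $1-e^{-\tau^2/2}$ (Davidson and Szarek, 2001). Apply this to $U_i$ and to the $i$-th unfolding of $G$, with $\tau=\sqrt{d_i}/5$.

**Proof sketch of Theorem 4.2.** By Theorem 2.1 the imbalance stays positive definite, so the limiting factors are injective. The networks with the same output as the limit then form a manifold $Z$ near it. We show that at a non-strict saddle the Hessian is degenerate only along $Z$, and apply the following lemma.

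**Lemma 4.3 (Flat saddles attract a null set).** *Let $\bar w\in\mathcal K$ be second-order stationary. Suppose $f$ is constant on a smooth manifold $Z\ni\bar w$ whose tangent space at $\bar w$ is $\ker\nabla^2f(\bar w)$. Suppose also that non-stationary points are dense in $Z$. Then there is a ball around $\bar w$ such that the initial points whose iterates stay in it and converge form a null set.*

The proofs are in Appendix C.

## 5 Conclusion and Future Work

The route from balancedness to global convergence extends from matrices to tensor trains of any depth and Tucker decompositions of any order. For trains, spurious local minima and degenerate saddles with nonzero output occur only for a null set of targets. Two problems remain open.

**Trees with several hidden nodes.** For hierarchical Tucker networks on binary trees, Corollary 4.1 shows that, from almost every initialization, GD can fail only at a zero or thin tensor. We have not ruled out thin limits in that case.

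**Explicit constants.** We do not bound how the constants depend on the dimensions or on the distance to the exceptional targets. A quantitative form of Lemma 3.3 would be a first step toward a smoothed analysis.

## Appendix

## A Proofs for Section 2

*Proof of Theorem 2.1.* We first show that
$$\|w\|^2\le C\Big(\|F(w)\|^{2/N}+\sum_e\|\Delta_e(w)\|\Big). \tag{9}$$
By homogeneity and compactness, it suffices to prove that a nonzero network with all $\Delta_e=0$ has nonzero output.

Taking traces shows that all its node tensors have the same nonzero norm. Also $\ker W_{u,e}=\ker W_{v,e}$ on every edge. Restricting each edge to the orthogonal complement of this kernel leaves the output unchanged and gives a minimal network with positive widths. Its output is nonzero, proving (9).

Write $\nabla f(w)=(H_u)_u$. Differentiating the gauge invariance of $f$ gives $W_{u,e}^\top H_{u,e}=H_{v,e}^\top W_{v,e}$. The terms linear in $\eta$ therefore cancel, and
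$$\Delta_e(w-\eta\nabla f(w))=\Delta_e(w)+\eta^2\Delta_e(\nabla f(w)). \tag{10}$$

Let $f_0=\max_{\|w\|\le\varrho}f$. By (9), the conditions $f\le f_0$ and $\max_e\|\Delta_e\|\le\varrho^2+1$ confine $w$ to a ball about zero of some radius $\varrho_1$. Let $\mathcal K$ be the ball of radius $\varrho_1+1$. Choose $\eta_0$ so that $2\eta_0f_0\le1$, and so that $\eta_0\|\nabla f\|\le1$ and $\eta_0\|\nabla^2f\|_2\le\frac12$ on $\mathcal K$.

Suppose $w_0,\dots,w_t$ have norm at most $\varrho_1$. Their steps lie in $\mathcal K$, so the descent inequality holds for each. By (10),
$$\|\Delta_e(w_{t+1})-\Delta_e(w_0)\|\le\eta^2\sum_{i\le t}\|\nabla f(w_i)\|^2\le2\eta f(w_0).$$
Hence $\|w_{t+1}\|\le\varrho_1$. This proves parts 1 and 2 by induction.

A polynomial has a finite set $\mathcal V$ of critical values. The Łojasiewicz gradient inequality and compactness give $c>0$ and $\alpha\in(0,1)$ with $\|\nabla f\|\ge c\operatorname{dist}(f,\mathcal V)^\alpha$ on $\mathcal K$. On the segment $[w_t,w_{t+1}]$, the loss takes every intermediate value and the gradient has norm at most $2\|\nabla f(w_t)\|$. So each nonzero step satisfies
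$$\|w_{t+1}-w_t\|\le\frac{2(f(w_t)-f(w_{t+1}))}{\|\nabla f(w_t)\|}\le\frac4c\int_{f(w_{t+1})}^{f(w_t)}\operatorname{dist}(y,\mathcal V)^{-\alpha}\,dy.$$
The integral over $[0,f_0]$ is finite, which proves part 3. ∎

## B Proof for Tensor Trains (Theorem 4.1)

Let $\Phi(w)=w-\eta\nabla f(w)$ and $n=\dim\Theta_k$. On $\mathcal K$, the map $\Phi$ is injective and the eigenvalues of $D\Phi$ lie in $[\frac12,\frac32]$. Consequently:

**(V)** Taking a preimage under $t$ steps that stay in $\mathcal K$ multiplies Lebesgue measure by at most $2^{nt}$.

### B.1 Behavior near a Stationary Point

**Lemma B.1.** *Let $\bar w\in\mathcal K$ be stationary. Let $\gamma$ be the largest eigenvalue of $D\Phi(\bar w)$, with eigenspace $E$. For every small $\kappa>0$ there is a ball around $\bar w$ with the following property. If two trajectories stay in it up to time $t$ and $w_0-w_0'\in E$, then*
$$\|w_t-w_t'\|\ge(\gamma-\kappa)^t\|w_0-w_0'\|.$$

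*Proof.* Take $2\kappa$ smaller than the gap below $\gamma$. Choose the ball so that $\|D\Phi-D\Phi(\bar w)\|_2\le\kappa/2$ on it. Split $w_t-w_t'=x_t+y_t$ with $x_t\in E$ and $y_t\perp E$. If $\|y_t\|\le\|x_t\|$, then
$$\|y_{t+1}\|\le(\gamma-\kappa)\|x_t\|\le\|x_{t+1}\|.$$
Induction from $y_0=0$ finishes the proof. ∎

At a strict saddle we can take $\gamma-\kappa>1$. The points that stay in the ball for $t$ steps then meet each translate of $E$ in a set of exponentially small diameter. By Fubini's theorem:

**(S)** Each strict saddle in $\mathcal K$ has a ball around it in which the points that stay for $t$ steps have measure at most $Ce^{-ct}$.

*Proof of Corollary 4.1.* Countably many of these open balls cover the strict saddles. A trajectory that converges to a strict saddle eventually stays in one of them. By (S) and (V), such trajectories start in a null set. Now apply Theorems 2.1 and 3.1. If $f(w_0)<f(0)$, descent excludes a zero output. ∎

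### B.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Fix a radius $\varrho$. Let $S$ be the set of points of norm at most $\varrho$ whose forward solution always has $h\le0$. Euler's identity gives $\frac{d}{dt}\|x\|^2=2Nh(x)$. So these solutions exist for all time, and the time-one map $\phi$ sends the compact set $S$ into itself.

The field $\nabla h$ has zero divergence, so $\phi$ preserves volume. Thus $\phi(S)=S$ up to a null set, and
$$\int_S\|\phi(x)\|^2dx=\int_S\|x\|^2dx.$$
On $S$ we have $\|\phi(x)\|\le\|x\|$, with strict inequality when $h(x)\ne0$. Hence $h=0$ almost everywhere on $S$. The polynomial $h$ is nonzero, since it equals $\|T\|^2$ at the padded teacher. Therefore $S$ is null. ∎

*Proof of Lemma 4.2.* When $k=r$, all networks near a global minimum are minimal, and the pseudoinverses in Lemma 3.2 are bounded there. The computations leading to (6) and (7) show that both identities hold up to errors $O(\|\nabla f\|)$.

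The overlaps are now square and bounded. By the approximate form of (7), they have bounded inverses and satisfy $O_{v,e}^\top O_{u,e}=I+O(\|\nabla f\|)$. Contracting the right sides of (6) gives the teacher network with $O_{v,e}^\top O_{u,e}$ inserted on each edge. Hence $F(w)=T+O(\|\nabla f\|)$. ∎

### B.3 Finishing the Proof of Theorem 4.1

Apply Theorem 2.1 with $\varrho=1$. Constants below do not depend on $\sigma$.

**Stage 1: getting below $f(0)$.** Write $w_t=\sigma x_t$, so that $x_0$ is standard Gaussian. Then
$$x_{t+1}=x_t+\eta\sigma^{N-2}\Big(\nabla h(x_t)-\tfrac12\sigma^N\nabla\|F\|^2(x_t)\Big),$$
$$f(0)-f(w_t)=\sigma^Nh(x_t)-\tfrac12\sigma^{2N}\|F(x_t)\|^2.$$
As $\sigma\to0$, this Euler scheme converges to the flow of Lemma 4.1 on compact intervals of existence.

Hence there is a constant $K$ such that, for all $\sigma\le1/K$, the following holds with probability at least $1-\delta/2$. We have $\|w_0\|\le1$, and at some time $t_1\le K\sigma^{2-N}$,
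$$\|w_{t_1}\|\le K\sigma,\qquad f(0)-f(w_{t_1})\ge(\sigma/K)^N.$$
We work on this event.

**Stage 2: leaving the origin.** For $t\ge t_1$ put $y_t=(f(0)-f(w_t))^{1/N}$. This sequence is nondecreasing, and $\|w_{t_1}\|\le K^2y_{t_1}$. We claim that $\|w_t\|\le2K^2y_t$ as long as $y_t\le y_*$, for a small constant $y_*$.

Assume the bound at time $t$, and write $g_t=\|\nabla f(w_t)\|$. Then $g_t=O(y_t^{N-1})$, and the Hessian along the step is $O(y_t)$ because $N\ge3$. The implied constants do not depend on $y_*$. Euler's identity gives
$$g_t\|w_t\|\ge-\langle w_t,\nabla f(w_t)\rangle=N\big(y_t^N-\tfrac12\|F(w_t)\|^2\big)=Ny_t^N(1+O(y_t)). \tag{11}$$
Taylor's formula gives $y_{t+1}^N-y_t^N=\eta g_t^2(1+O(y_t))=O(y_t^{N+1})$. Therefore
$$\log\frac{y_{t+1}}{y_t}=\frac{\eta g_t^2}{Ny_t^N}(1+O(y_t)). \tag{12}$$
Combining (11) and (12),
$$\log\frac{\|w_{t+1}\|}{\|w_t\|}\le\frac{\eta g_t}{\|w_t\|}\le(1+O(y_t))\log\frac{y_{t+1}}{y_t}\le\log\frac{y_{t+1}}{y_t}+O(y_{t+1}-y_t).$$
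The total increase of $\log(\|w_t\|/y_t)$ is thus $O(y_*)$. It is less than $\log2$ for small $y_*$, which proves the claim by induction.

Now (11) and (12) give $\log(y_{t+1}/y_t)\ge cy_t^{N-2}$. Doubling from a value $y$ therefore takes $O(y^{2-N})$ steps. Summing over the doublings, there is a deterministic time $t_2=\lceil C\sigma^{2-N}\rceil$ with $f(w_{t_2})\le f(0)-y_*^N$.

**Stage 3: passing the strict saddles.** Choose $c_1>0$ below the smallest positive critical value of $f$. If $k=r$, use Lemma 4.2 and compactness to also ensure $f\le C\|\nabla f\|^2$ on $\mathcal K\cap\{f\le c_1\}$. Consider the compact set
$$\Omega=\mathcal K\cap\{c_1\le f\le f(0)-y_*^N\}.$$
By Theorem 3.1, its stationary points are strict saddles. Choose finitely many balls from (S) whose concentric open balls of half the radius cover them.

Split the time that the trajectory spends in $\Omega$ into intervals of two kinds:

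- a single step outside the half-radius balls;
- a visit that starts in a half-radius ball and lasts until the trajectory leaves the full ball or $\Omega$.

The gradient is bounded below at steps of the first kind, so each lowers $f$ by a fixed amount. Each exit from a full ball uses a fixed amount of length. By Theorem 2.1, the number of intervals is at most a constant $J$.

Choose an integer $L\ge2$ with $2^ne^{-c(L-1)}\le e^{-1}$, where $c$ is valid in (S) for all the chosen balls. Suppose that $f(w_t)>c_1$ at time $t=L^Jt_2$. Then two consecutive times among $t_2,Lt_2,\dots,L^Jt_2$ belong to the same interval. So the trajectory stays in one ball throughout $[t,Lt]$, for some $t=L^it_2$.

By (S) and (V), the initial points for which this happens have measure $O(e^{-t_2})$. Their Gaussian probability is $O(\sigma^{-n}e^{-t_2})$, which is below $\delta/2$ for small $\sigma$.

**Stage 4: convergence.** With probability at least $1-\delta$, the loss is therefore at most $c_1$ after $O(\sigma^{2-N})$ steps. The limit is stationary, so its loss is zero. If $k=r$, the descent inequality contracts the loss by a fixed factor at each later step. ∎

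## C Proof for Tucker Decomposition (Theorem 4.2)

### C.1 Proof of Lemma 4.3

Let $E=\ker\nabla^2f(\bar w)$, $m=\dim E$ and $\bar f=f(\bar w)$. Near $\bar w$, the function $f$ is $\mu$-strongly convex on each slice parallel to $E^\perp$, for some $\mu>0$. Each slice meets $Z$ at a nearby point, where $f=\bar f$. Strong convexity therefore gives
$$f(w)-\bar f\le\frac1{2\mu}\|\nabla f(w)\|^2. \tag{13}$$

There are finitely many critical values, so every stationary point near $\bar w$ has value $\bar f$. Such a point is the unique minimizer on its slice, and hence lies in $Z$. These stationary points form a semialgebraic set that is nowhere dense in $Z$, so its dimension is at most $m-1$. It is thus a countable union of compact sets $\mathcal C$, each of which can be covered by $O(\tau^{-(m-1)})$ balls of radius $\tau$.

A trajectory that stays near $\bar w$ and converges has $f(w_t)\ge\bar f$. By (13) and descent, $f(w_t)-\bar f$ decays geometrically. Also $\|w_{t+1}-w_t\|^2\le2\eta(f(w_t)-\bar f)$. Hence $\|w_t-w_\infty\|\le C\theta^t$, with uniform constants $C$ and $\theta\in(0,1)$.

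Choose $\kappa$ with $\theta<(1-\kappa)^m$, and shrink the ball so that Lemma B.1 applies with $\gamma=1$. Fix one set $\mathcal C$ and one translate of $E$. Consider the trajectories that start in this translate, stay in the ball and converge into $\mathcal C$.

At time $t$ they lie in $O(\theta^{-t(m-1)})$ balls of radius $O(\theta^t)$. By Lemma B.1, their initial points lie in the same number of sets of diameter $O(\theta^t(1-\kappa)^{-t})$. The $m$-dimensional measure of these initial points is therefore
$$O\big(\theta^t(1-\kappa)^{-mt}\big)\longrightarrow0.$$
Fubini's theorem and a countable union finish the proof. ∎

### C.2 Finishing the Proof of Theorem 4.2

Decrease $\eta_0$ so that Theorem 2.1 gives $\Delta_e(w_t)\succeq\frac\lambda2I$. At the limit $\bar w$, the unfolding of every child toward its parent is then injective.

We show that Lemma 4.3 applies at every second-order stationary point with this property and with output $\bar F\ne T$. The countable covering argument of Corollary 4.1 then gives convergence to a global minimum, and Lemma 4.2 gives the rate.

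**Zero output.** Let $o$ be the root. By (2), $Y_o$ is injective, so $W_o=0$. Take $Z=\{W_o=0\}$. The loss is constant on $Z$, so $Z$ lies in the kernel of the positive semidefinite Hessian. The Hessian block in $W_o$ is $Y_o^\top Y_o\succ0$, so the kernel is exactly $Z$.

On $Z$, the gradient in $W_o$ is $-Y_o^\top T$. This polynomial map is nonzero at the non-root weights of the padded teacher. Non-stationary points are therefore dense in $Z$.

By Theorem 3.1, this settles trees without hidden nodes.

**Nonzero output in a Tucker network.** Let $R=T-\bar F$. Let $\mathcal U_i$ be the range of $U_i$. Let $\mathcal S_i\subset\mathcal U_i$ and $\mathcal T_i$ be the column spaces of the $i$-th unfoldings of $\bar F$ and $T$, and put $s_i=\dim\mathcal S_i$.

Lemmas 3.1 and 3.2 give $\mathcal S_i\subset\mathcal T_i$, so $R\in\bigotimes_i\mathcal T_i$. If $s_i=k_i$, then $\mathcal U_i=\mathcal T_i$. If $s_i<k_i$, there is a unit vector $\zeta_i$ whose contraction with $G$ in mode $i$ is zero.

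*Step 1: the residual is orthogonal to changes in one mode.* We claim that for every $i$,
$$R\perp\mathbb R^{d_i}\otimes\bigotimes_{j\ne i}\mathcal U_j. \tag{14}$$
Stationarity in $G$ gives $R\perp\bigotimes_j\mathcal U_j$. This proves (14) when $s_i=k_i$.

Otherwise, for any $x$, the variation $U_i+tx\zeta_i^\top$ leaves $F$ unchanged. It has zero curvature, so it lies in the kernel of the Hessian. The derivative of $\nabla_Gf$ along it must vanish:
$$\Big(\zeta_ix^\top\otimes\bigotimes_{j\ne i}U_j^\top\Big)R=0.$$
This is (14).

*Step 2: the Hessian.* For a direction $\dot w=(\dot U_1,\dots,\dot U_q,\dot G)$, define
$$D_i=(I-U_iU_i^+)\dot U_iU_i^+\big|_{\mathcal S_i}:\ \mathcal S_i\to\mathcal U_i^\perp,$$
acting on mode $i$. Then $dF[\dot w]=P+\sum_iD_i\bar F$ with $P\in\bigotimes_j\mathcal U_j$, and the summands are mutually orthogonal. By (14), a second-order term of $F$ can pair with $R$ only if two of its modes leave their subspaces $\mathcal U_i$. Hence
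$$\nabla^2f(\bar w)[\dot w,\dot w]=\|P\|^2+Q(D),$$
$$Q(D)=\sum_i\|D_i\bar F\|^2-2\sum_{i<j}\langle R,D_iD_j\bar F\rangle.$$

The same formula defines $Q$ for all tuples $D_i:\mathcal S_i\to\mathcal S_i^\perp$. On this larger space it is a restriction of the Hessian at the minimal network $a$ of Lemma 3.1. So it is positive semidefinite.

For almost every target it is also nondegenerate. To see this, define $Q$ for each $b\in\mathcal I_s$ using $\bar F=F(a)$ and $R=F(b)-F(a)$, where $a$ is the leading sub-network. The set where $Q$ is degenerate is semialgebraic and $\mathcal G_s$-invariant. On each fiber $\det Q$ is a polynomial. It is nonzero when all non-leading entries vanish, because then $R=0$. Lemma 3.3 applies for each $s$, so $Q$ is positive definite.

It follows that
$$\ker\nabla^2f(\bar w)=\ker dF=\{P=0,\ D=0\}.$$
This space has codimension $\prod_ik_i+\sum_is_i(d_i-k_i)$.

*Step 3: the manifold.* Let $Z$ be the set of networks near $\bar w$ with output $\bar F$. It is defined by the conditions that the range of each $U_i$ contains $\mathcal S_i$ and that $G=(\bigotimes_iU_i^+)\bar F$.

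The $k_i$-dimensional subspaces containing $\mathcal S_i$ form a submanifold of the Grassmannian of codimension $s_i(d_i-k_i)$. So $Z$ is a manifold with the codimension found in Step 2. Its tangent space lies in $\ker dF$, and therefore equals the kernel of the Hessian.

*Step 4: non-stationary points are dense in $Z$.* Since $R\ne0$, there are $x_i\in\mathcal T_i$ with $\langle R,\bigotimes_ix_i\rangle\ne0$. Take any point of $Z$, with its own vectors $\zeta_i$. Replace $U_i$ by $U_i+tx_i\zeta_i^\top$ in every mode with $s_i<k_i$. For small $t$ the network stays in $Z$.

The range of its $i$-th factor contains the vector
$$z_i(t)=\begin{cases}U_i\zeta_i+tx_i,&s_i<k_i,\\ x_i,&s_i=k_i.\end{cases}$$
The polynomial $\langle R,\bigotimes_iz_i(t)\rangle$ has leading coefficient $\langle R,\bigotimes_ix_i\rangle\ne0$. It is therefore nonzero for all small $t\ne0$, and at those points $\nabla_Gf\ne0$.

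All hypotheses of Lemma 4.3 hold, which completes the proof. ∎
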